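# Forcing Approximation Errors to Cancel in Dynamic Policy Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic policy programming (DPP) tolerates approximation errors that cancel over iterations, but the bias of a function approximator does not cancel. We show that cancellation can be enforced. Given any regression method and any finite set of test functions, we correct each fit with fresh off-policy transitions. The Bellman optimality residual of the output is orthogonal to every test and is no larger than the error of the uncorrected regression, both up to $\widetilde O(n^{-1/2})$. This requires no realizability, completeness or stability assumption, and no more iterations than exact value iteration. In particular, the projected Bellman optimality error can be made small in polynomial time for arbitrary bounded features, by a function outside their span.

The greedy policy loses $O(\varepsilon D/(1-\gamma))$ plus a statistical term. Here $\varepsilon$ is the regression error, and $D$ is the distance of the occupancy ratios of the output and of a competing policy from the span of the tests. We prove that this product is optimal up to a constant.

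## 1 Introduction

Approximate dynamic programming replaces each Bellman backup by a regression. If every regression has error $\varepsilon$, approximate value iteration (AVI) can lose order $\varepsilon/(1-\gamma)^2$ (Scherrer and Lesner 2012). Off-policy it can diverge, and with linear features it may have no fixed point (Baird 1995; de Farias and Van Roy 2000).

Kozuno, Uchibe and Doya (2017) placed value iteration, advantage learning and DPP (Azar, Gómez and Kappen 2012) in one family. They bounded its loss by weighted *sums* of errors, so that zero-mean noise is averaged away. They also pointed out two limits of such a guarantee. Systematic errors, including model bias and maximization bias, accumulate. And DPP, which averages best, converges slowly.

Later bounds are linear in the horizon (Vieillard et al. 2020; Xie and Jiang 2020), but they remain of first order in the bias of the value approximator. We ask whether an algorithm can make its own errors cancel, and how small the loss can then be.

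A small approximator cannot make errors cancel at every state. This is not needed, because the loss depends on the cumulative error only through a few linear functionals, and feedback can control those. Our contributions are as follows.

- We give an algorithm, corrected DPP (CDPP), that solves the Bellman optimality equation against any finite set of tests without increasing the error of its regression method (Theorem 1).
- We bound its loss by a product of two approximation errors (Theorem 2). A second pass gives the leading statistical term the tabular horizon dependence $(1-\gamma)^{-3/2}$ (Theorem 3).
- We show that, at a finite inverse temperature, the feedback also cancels maximization bias (Theorem 4).
- We prove a matching lower bound for the product (Theorem 5).

## 2 Preliminaries

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with finite but arbitrarily large state and action sets. Rewards lie in $[0,1]$, $\gamma\in(0,1)$, and $V_{\max}:=1/(1-\gamma)$. Our proofs also allow the available actions to depend on the state.

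Fix an initial distribution $\rho$. A policy $\pi$ has expected discounted return $J(\pi)$ and normalized discounted state-action occupancy $d^\pi$, with state marginal $\nu^\pi$. We write $d^\pi[f]$ for the mean of $f$ under $d^\pi$, and similarly for other distributions. Every state function $v$ satisfies the flow identity

$$d^\pi[v-\gamma Pv]=(1-\gamma)\rho[v].\tag{1}$$

### 2.2 Data and Test Functions

A *transition* is an independent draw of $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$, observed together with $r(s,a)$. The distribution $\mu$ has full support and is otherwise arbitrary. Let $\langle f,g\rangle:=\mu[fg]$ and $\|f\|_\mu^2:=\langle f,f\rangle$. The *occupancy ratio* and the *state ratio* of $\pi$ are

$$w^\pi(s,a):=\frac{d^\pi(s,a)}{\mu(s,a)},\qquad u^\pi(s):=\frac{\nu^\pi(s)}{\mu(s)}.$$

A *test set* $\mathcal W$ is a finite nonempty set of functions with $\|w\|_\mu\le1$ and $|w|\le G$. Define

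$$\operatorname{dist}_B(f,\mathcal W):=\min_{\|\theta\|_1\le B}\Big\|f-\sum_{w\in\mathcal W}\theta_w w\Big\|_\mu .$$

For a sample size $n$ and $\delta\in(0,1)$, our statistical error is

$$\xi:=V_{\max}\left(\sqrt{\frac{8L}{n}}+\frac{2GL}{n}\right),\qquad L:=\log\frac{10n|\mathcal W|^2}{\delta}.\tag{2}$$

### 2.3 Bellman and DPP Operators

For $\beta\in(0,\infty]$, mellowmax is

$$m_\beta Q(s):=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_a e^{\beta Q(s,a)}\Big),$$

and $m:=m_\infty$ is the maximum over actions. It is monotone, satisfies $m_\beta0=0$, and commutes with adding a state function. Let $T_\beta Q:=r+\gamma Pm_\beta Q$ and $T:=T_\infty$.

The update studied by Kozuno et al. is $Q_{k+1}=T_\beta Q_k+\alpha(Q_k-m_\beta Q_k)$. DPP is the case $\alpha=1$.

## 3 The Algorithm and Theoretical Analyses

All proofs are in the appendix.

### 3.1 Corrected Dynamic Policy Programming

We keep $\alpha=1$ and vary the times at which the reward enters. A *schedule* consists of $c_k\ge0$ and $b_k>0$, for $0\le k<K$, such that

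$$\sum_k c_k=1,\qquad b_k\ge c_k+\gamma b_{k-1}\quad(b_{-1}:=0),\qquad\sum_k b_k\le V_{\max}.$$

Start from $Q_0=0$. The sampled target at iteration $k$ and its conditional mean are

$$y_k:=c_kr(s,a)+\gamma m_\beta Q_k(s'),\qquad g_k:=c_kr+\gamma Pm_\beta Q_k .$$

CDPP builds an estimate $f_k:\mathcal S\times\mathcal A\to[0,b_k]$ of $g_k$ and sets

$$Q_{k+1}:=f_k+Q_k-m_\beta Q_k .\tag{3}$$

Its output is $\widehat Q:=\sum_{k<K}f_k$, which has the same greedy actions as $Q_K$.

We use two schedules.

- The **flat schedule** has $c_k=1/K$ and $b_k=V_{\max}/K$. Then $KQ_k$ follows approximate DPP at inverse temperature $\beta/K$.
- The **impulse schedule** has $c_0=1$, $c_k=0$ for $k\ge1$, and $b_k=\gamma^k$. Without errors, the partial sums of the $f_k$ are the iterates of value iteration.

To build $f_k$, keep $2|\mathcal W|$ weights $M(w)$, one for each signed test $w\in\pm\mathcal W$. They start at $1/(2|\mathcal W|)$ and carry over between iterations. Let

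$$\eta:=\min\Big\{\sqrt{\tfrac{L}{2n}},\tfrac1{2G}\Big\},\qquad n_k:=\Big\lceil \frac{nb_k}{V_{\max}}\Big\rceil,\qquad \omega_k:=\frac{nb_k}{n_kV_{\max}}.$$

Iteration $k$ has three steps.

1. **Regress.** Obtain an estimate $h_k:\mathcal S\times\mathcal A\to[0,b_k]$ of $g_k$ by any method. The method may use its own data and all earlier transitions.
2. **Correct.** Repeat the following $n_k$ times. Form the function
$$p:=\operatorname{clip}_{[0,1]}\Big(\frac{h_k}{b_k}+\eta\sum_{w\in\pm\mathcal W}M(w)\,w\Big).$$
Then draw a fresh transition and multiply each $M(w)$ by
$$1+\eta\,\omega_k\,w(s,a)\big(y_k/b_k-p(s,a)\big).$$
3. **Average.** Let $f_k$ be $b_k$ times the average of these $n_k$ functions $p$.

The corrections use at most $n+K$ transitions. Apart from fitting and evaluating the $h_k$, a run takes $O((n+K)^2|\mathcal W||\mathcal A|)$ operations, independently of $|\mathcal S|$.

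We measure the *uncorrected* regression error by

$$\varepsilon^2:=\sum_{k<K}\frac{b_k}{V_{\max}}\left\|\frac{V_{\max}}{b_k}(g_k-h_k)\right\|_\mu^2 .\tag{4}$$

This is a weighted mean squared error, with every target rescaled to the range $[0,V_{\max}]$. For the flat schedule it is the usual mean squared error of approximate DPP. The algorithm does not need to know $\varepsilon$.

**Theorem 1 (Enforced cancellation).** *Take any MDP, $\mu$, test set, schedule, $\beta$ and regression method. Then*

$$T_\beta\widehat Q-\widehat Q=E+R,\qquad E:=\sum_{k<K}(g_k-f_k),\qquad0\le R\le\gamma b_{K-1}.$$

*With probability at least $1-\delta$,*

$$\max_{w\in\mathcal W}|\langle w,E\rangle|\le\xi\qquad\text{and}\qquad\|E\|_\mu\le\varepsilon+\xi .\tag{5}$$

The first bound in (5) holds however biased the regression is. The second says that the correction preserves the accuracy the regression had.

**Remark 1 (The projected optimality equation).** Let $\mathcal W$ be an orthonormal basis of a $d$-dimensional feature space, with orthogonal projection $\Pi$. The impulse schedule gives

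$$\|\Pi(T\widehat Q-\widehat Q)\|_\mu\le\sqrt d\,\xi+\gamma^K .$$

This holds for every MDP and every $\mu$, even with the trivial regression $h_k=b_k/2$. The function $\widehat Q$ is then a sum of clipped affine functions of the features. Leaving the feature space is necessary in general, since the projected equation need not have a solution inside it (de Farias and Van Roy 2000).

**Remark 2 (Why DPP is needed).** Cancelling errors does not suffice for AVI. Take one state and two identical actions, with errors alternating between $(e,-e)$ and $(-e,e)$. The errors average to zero. Yet the averaged AVI iterate tends to $Q^*+\gamma e/(1-\gamma)$, whose residual is $-\gamma e$. Update (3) makes the residual of a nonlinear equation equal to the plain sum of the errors, up to the remainder $R$.

### 3.2 Performance Bounds for CDPP

**Theorem 2 (Product bound).** *Let $\beta=\infty$, and let $\hat\pi$ be greedy for $\widehat Q$. On the event (5), for every policy $\pi$ and every $B\ge0$,*

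$$J(\pi)-J(\hat\pi)\le\frac{(\varepsilon+\xi)\operatorname{dist}_B(w^\pi-w^{\hat\pi},\mathcal W)+B\xi+\gamma b_{K-1}}{1-\gamma}.\tag{6}$$

**Remark 3.** The choice $B=0$ gives a concentrability bound that is linear in the horizon. Larger $B$ removes the part of the distribution shift that the tests can express. If both ratios are within $D$ of combinations of tests with bounded coefficients, the bound tends to at most $2\varepsilon D/(1-\gamma)$ as $n$ and $K$ grow. This limit vanishes if either approximation is exact. Under the impulse schedule the last term of the numerator is $\gamma^K$, so the guarantee comes at the speed of value iteration.

The ratio $w^{\hat\pi}$ depends on the actions that the output selects, which may be hard to express with fixed tests. The following corollary and Theorem 4 give two ways to replace it by a state ratio.

**Corollary 2.1 (State values).** *Suppose that $\mathcal TV(s):=\max_a(r+\gamma PV)(s,a)$ can be computed at any given state. Let $\mu$ and the tests be defined on states. Put $V_0=0$ and $V_{k+1}=V_k+f_k$, where $f_k$ comes from Steps 1–3 with $b_k=\gamma^k$ and targets*

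$$y_0=g_0=\mathcal T0,\qquad y_k=g_k=\mathcal TV_k-\mathcal TV_{k-1}\quad(k\ge1).$$

*Then Theorem 1 holds for $\mathcal TV_K-V_K$. The one-step greedy policy of $V_K$ satisfies (6) with $u^\pi-u^{\hat\pi}$ in place of $w^\pi-w^{\hat\pi}$.*

#### A Smaller Statistical Error with a Second Pass

The statistical term in (6) scales as $(1-\gamma)^{-2}n^{-1/2}$. For linear features, a second pass improves it.

Let $\mathcal W=\{\phi_1,\dots,\phi_d\}$ be orthonormal, with $\|\phi(s,a)\|_2\le G$. Run CDPP with $\beta=\infty$, the impulse schedule and $\gamma^K\le\xi$. On $n$ further transitions, compute the sample mean $\hat\theta$ of $\phi(s,a)\zeta$, where

$$\zeta:=r(s,a)+\gamma m\widehat Q(s')-\widehat Q(s,a).$$

Put $t:=G\|\hat\theta\|_2$, $S'_0:=\widehat Q-tV_{\max}$ and $S'_{k+1}:=S'_k+f'_k$. The targets for $f'_k$ are

$$y'_0:=\hat\theta^\top\phi(s,a)+t,\qquad y'_k:=\gamma(mS'_k-mS'_{k-1})(s')\quad(k\ge1).$$

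Obtain $f'_k/(2t)$ by applying Steps 1–3 to $y'_k/(2t)$, with $b_k=\gamma^k$ and newly initialized weights. If $t=0$, take $f'_k=0$. Let $\hat\pi$ be greedy for $S'_K$, and let $\varepsilon$ be the larger value of (4) in the two passes.

**Theorem 3 (Two passes).** *Assume $G\sqrt d\,\xi\le1$. With probability at least $1-3\delta$, the following holds for all $\pi$, $C$ and $D$. Suppose that $w^\pi$ and $w^{\hat\pi}$ are bounded by $C$ and lie within $D$ of the span of $\mathcal W$ in $\|\cdot\|_\mu$, and that $\sqrt C(\varepsilon+2\xi)\le1$. Then, with an absolute implied constant,*

$$J(\pi)-J(\hat\pi)\le O\left(\frac{D(\varepsilon+\sqrt d\,\xi)}{1-\gamma}+\sqrt{\frac{CdL}{(1-\gamma)^3n}}+\frac{\sqrt C\,dG\,\xi^2}{1-\gamma}\right).$$

The last term is of order $1/n$, up to logarithms. The scaling $(1-\gamma)^{-3/2}n^{-1/2}$ of the middle term is already unavoidable for tabular MDPs (Azar, Munos and Kappen 2013; Sidford et al. 2018).

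#### Cancelling Maximization Bias with Finite $\beta$

A greedy policy seeks out actions whose errors are positive. With finite $\beta$, the policy changes slowly and is known before the next fit, so it can be included in the tests.

Assume that $|\mathcal A|\ge2$ and that $\mu(a|s)\ge1/\kappa$ is known. Let $\mathcal U$ be a test set of state functions. Use the flat schedule with

$$\beta:=2\sqrt{K(1-\gamma)^3\log|\mathcal A|},\qquad\pi_k(a|s)\propto e^{\beta Q_k(s,a)}.$$

At each iteration, restart the correction with $n_k=n$, $\omega_k=1$ and the tests

$$\mathcal W\ \cup\ \left\{\frac{u(s)\pi_k(a|s)}{\sqrt\kappa\,\mu(a|s)}:u\in\mathcal U\right\}.$$

Define $\eta$ and $\xi$ with $(|\mathcal W|+|\mathcal U|,\sqrt\kappa\,G,\delta/K)$ in place of $(|\mathcal W|,G,\delta)$.

**Theorem 4 (State ratios suffice for the learned policies).** *With probability at least $1-\delta$, for every $\pi$ and $B\ge0$,*

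$$J(\pi)-\frac1K\sum_{k<K}J(\pi_k)\le\frac{(\varepsilon+\xi)D+(1+\sqrt\kappa)B\xi}{1-\gamma}+3\sqrt{\frac{\log|\mathcal A|}{(1-\gamma)^5K}},$$

*where $D:=\operatorname{dist}_B(w^\pi,\mathcal W)+\sqrt\kappa\,\sup_{\pi'}\operatorname{dist}_B(u^{\pi'},\mathcal U)$.*

Here $D$ does not depend on the run. The guarantee is for a uniformly drawn iterate and uses $Kn$ transitions. The resulting rate is the inverse fourth root of the total sample size, which we do not claim is optimal.

### 3.3 Optimality of the Product

Call a regression oracle *$\varepsilon$-accurate* if, given $c\ge0$ and $v:\mathcal S\to[0,b]$, it returns $h$ with

$$\|h-(cr+\gamma Pv)\|_\mu\le\varepsilon\,\frac{c+\gamma b}{V_{\max}}.$$

With such an oracle, (4) is at most $\varepsilon^2$ under every schedule.

**Theorem 5 (Lower bound).** *Let $\gamma\ge1/2$, $0<\varepsilon\le1$, $0<D\le1/\varepsilon$ and $n\ge1$. There is a family of MDPs that share $r$, $\rho$, $\mu$, five tests and an $\varepsilon$-accurate oracle, with the following properties.*

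1. *In every member, all policies satisfy $\operatorname{dist}_B(w^\pi,\mathcal W)\le D$. The constants $B$ and $G$ do not depend on $n$.*
2. *Every algorithm that uses $n$ transitions and any number of oracle calls has, in some member, expected loss at least*
$$\frac{\varepsilon D}{36(1-\gamma)}.$$

In this range, Theorems 2 and 5 determine the loss that no sample size can remove uniformly over state spaces. It is $\Theta(\varepsilon D/(1-\gamma))$.

## 4 Related Work

The telescoping in Lemma 1 underlies the analyses of Azar et al. (2012), Kozuno et al. (2017) and Vieillard et al. (2020). Kozuno et al. (2022) use it for tabular sampling errors, which cancel by themselves. Estimating and truncating value increments appears in Jin et al. (2024) as a tabular variance reduction. Fitting successive residuals appears in Tosatto et al. (2017).

The closest work is the MABO algorithm of Xie and Jiang (2020), and Lemma 3 is theirs. MABO minimizes the largest tested residual over a fixed value class. Its bound contains the best such residual in that class as an additive term, and it requires a generally nonconvex minimax search. Theorem 1 removes both.

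Earlier convergence results for off-policy control include restrictions to averagers (Gordon 1995) and convergence to stationary points of the projected error (Maei et al. 2010). Mehta and Meyn (2026) show that stability of linear Q-learning does not ensure convergence.

For *evaluating* a fixed policy, product bounds are known as double robustness (Uehara, Huang and Jiang 2020; Kallus and Uehara 2022). Van der Laan and Kallus (2026) show that ratio realizability alone suffices for evaluation. Our results concern the nonlinear optimality equation and the loss of the policy it produces.

The correction step combines defensive forecasting (Vovk, Takemura and Shafer 2005) with betting (Orabona and Pál 2016). Orthogonality to tests is the multiaccuracy condition of Hébert-Johnson et al. (2018), which Kim et al. (2022) applied to distribution shift. Calibrating a forecast without worsening it is the theme of Foster and Hart (2023).

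Theorem 3 uses the total-variance idea of Azar et al. (2013). The regret calculation in Theorem 4 follows Moulin and Neu (2023). The hidden subsets in Theorem 5 are in the spirit of Foster et al. (2022).

## 5 Conclusion

The cancellation that DPP relies on can be enforced along any finite set of directions, for any function approximator, without sacrificing regression accuracy or the convergence rate of value iteration. The loss then becomes a product of two approximation errors, and this product is optimal.

Our results are theoretical. The running time is linear in the number of tests, and the output stores every correction. Reducing these costs and improving the statistical rate of Theorem 4 remain open.

## References

- Azar, Gómez and Kappen (2012). Dynamic policy programming. *JMLR* 13.
- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
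- Baird (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- de Farias and Van Roy (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *JOTA* 105.
- Foster and Hart (2023). "Calibeating": Beating forecasters at their own game. *Theoretical Economics* 18.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Gordon (1995). Stable function approximation in dynamic programming. *ICML*.
- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration. *ICML*.
- Jin, Karmarkar, Sidford and Wang (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Kallus and Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70.
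- Kim, Kern, Goldwasser, Kreuter and Reingold (2022). Universal adaptability. *PNAS* 119.
- Kozuno, Uchibe and Doya (2017). Unifying value iteration, advantage learning, and dynamic policy programming. arXiv:1710.10866.
- Kozuno et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.
- Maei, Szepesvári, Bhatnagar and Sutton (2010). Toward off-policy learning control with function approximation. *ICML*.
- Mehta and Meyn (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Moulin and Neu (2023). Optimistic planning by regularized dynamic programming. *ICML*.
- Orabona and Pál (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Scherrer and Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Sidford, Wang, Wu, Yang and Ye (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
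- Tosatto, Pirotta, D'Eramo and Restelli (2017). Boosted fitted Q-iteration. *ICML*.
- Uehara, Huang and Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- van der Laan and Kallus (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Vieillard, Kozuno, Scherrer, Pietquin, Munos and Geist (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.
- Vovk, Takemura and Shafer (2005). Defensive forecasting. *AISTATS*.
- Xie and Jiang (2020). Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924.

## Appendix A: Lemmas on the Update and the Correction

Write $S_k:=\sum_{j<k}f_j$ and $v_k:=m_\beta Q_k$, so that $S_0=0$ and $v_0=0$.

**Lemma 1.** *For any functions $f_k$ with values in $[0,b_k]$, update (3) gives, for $k\ge1$,*

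$$Q_k=S_k-m_\beta S_{k-1},\qquad v_k=m_\beta S_k-m_\beta S_{k-1}\in[0,b_{k-1}].$$

*Consequently $y_k\in[0,b_k]$ for all $k<K$, and*

$$T_\beta S_K-S_K=\sum_{k<K}(g_k-f_k)+\gamma Pv_K .$$

*Proof.* The formula for $Q_k$ holds at $k=1$. If it holds at $k$, then $Q_k-m_\beta Q_k=S_k-m_\beta S_k$, and (3) gives it at $k+1$.

Applying $m_\beta$ gives the formula for $v_k$. Its range follows from $S_{k-1}\le S_k\le S_{k-1}+b_{k-1}$ and monotonicity. Hence $0\le y_k\le c_k+\gamma b_{k-1}\le b_k$.

Finally, the $v_k$ telescope, so

$$\sum_{k<K}g_k=r+\gamma Pm_\beta S_{K-1}=T_\beta S_K-\gamma Pv_K.\qquad\square$$

**Lemma 2.** *Let $\sum_kb_k\le V_{\max}$. Apply Steps 1–3 to any targets $y_k\in[0,b_k]$, where each $y_k$ is a function of a transition that is fixed before batch $k$ is drawn. Let $g_k$ be its conditional mean given $(s,a)$. Then $E=\sum_k(g_k-f_k)$ satisfies (5) with probability at least $1-\delta$.*

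*Proof.* Number the transitions of all batches by $i$, with state-action pairs $x_i$. Let $\mathbb E_i$ denote expectation given everything that precedes transition $i$.

For $i$ in batch $k$, write $\bar h_i=h_k/b_k$, $\bar g_i=g_k/b_k$ and $\bar\omega_i=\omega_k$. Let $\bar y_i\in[0,1]$ be the observed value of $y_k/b_k$. Let $M_i$ be the weights before the transition, and put

$$z_i=\eta\sum_wM_i(w)w,\qquad p_i=\operatorname{clip}_{[0,1]}(\bar h_i+z_i).$$

Then $\bar\omega_i\le1$, $\sum_i\bar\omega_i\le n$, and

$$E=\frac{V_{\max}}n\sum_i\bar\omega_i(\bar g_i-p_i).\tag{7}$$

*The total weight.* All weights stay positive because $\eta G\le1/2$. At transition $i$, their sum changes by $\bar\omega_iz_i(x_i)(\bar y_i-p_i(x_i))$.

Clipping is the projection onto an interval containing $\bar y_i$. Therefore $(\bar h_i+z_i-p_i)(\bar y_i-p_i)\le0$ at $x_i$, and the change is at most

$$Z_i:=\bar\omega_i\big(p_i(x_i)-\bar h_i(x_i)\big)\big(\bar y_i-p_i(x_i)\big)\le\bar\omega_i/4 .$$

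The total weight starts at $1$. It follows that

$$\sum_iZ_i\ge-1,\qquad M_{\rm final}(w)\le1+n/4\quad\text{for all }w.\tag{8}$$

*Orthogonality.* Fix $w\in\pm\mathcal W$ and let $X_i:=\eta\bar\omega_iw(x_i)(\bar y_i-p_i(x_i))$. Then

$$|X_i|\le\tfrac12,\qquad\mathbb E_iX_i=\eta\bar\omega_i\langle w,\bar g_i-p_i\rangle,\qquad\mathbb E_iX_i^2\le\eta^2\bar\omega_i .$$

For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Thus

$$\prod_i(1+X_i)^{-1}\exp\big(\mathbb E_iX_i-2\mathbb E_iX_i^2\big)$$

has expectation at most $1$. By (8), $\prod_i(1+X_i)\le2|\mathcal W|(1+n/4)$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, every signed test satisfies

$$\eta\sum_i\bar\omega_i\langle w,\bar g_i-p_i\rangle\le2\eta^2n+\log\frac{8|\mathcal W|^2(1+n/4)}\delta\le2\eta^2n+L .$$

By (7) and the choice of $\eta$, $\langle w,E\rangle\le V_{\max}\big(2\eta+L/(\eta n)\big)\le\xi$.

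*Size.* We have $\mathbb E_iZ_i^2\le\bar\omega_i\|p_i-\bar h_i\|_\mu^2$ and

$$2\mathbb E_iZ_i=\bar\omega_i\big(\|\bar g_i-\bar h_i\|_\mu^2-\|\bar g_i-p_i\|_\mu^2-\|p_i-\bar h_i\|_\mu^2\big).$$

Since $e^x\le1+x+x^2$ for $x\le1$, the variable

$$\exp\sum_i\big(Z_i/2-\mathbb E_iZ_i/2-\mathbb E_iZ_i^2/4\big)$$

has expectation at most $1$. Markov's inequality and (8) give, with probability at least $1-\delta/2$,

$$-2\le\sum_i\big(2\mathbb E_iZ_i+\mathbb E_iZ_i^2\big)+4\log(2/\delta).$$

The terms in $\|p_i-\bar h_i\|_\mu^2$ cancel, which leaves

$$\sum_i\bar\omega_i\|\bar g_i-p_i\|_\mu^2\le\sum_i\bar\omega_i\|\bar g_i-\bar h_i\|_\mu^2+2+4\log\frac2\delta\le\frac{n\varepsilon^2}{V_{\max}^2}+4L .$$

Cauchy–Schwarz in (7) now gives $\|E\|_\mu^2\le\varepsilon^2+4V_{\max}^2L/n\le\varepsilon^2+\xi^2$. $\square$

**Lemma 3 (Xie and Jiang 2020).** *If $\hat\pi$ is greedy for $Q$, then for every $\pi$,*

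$$(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le\langle w^\pi-w^{\hat\pi},TQ-Q\rangle .$$

*Proof.* With $v=mQ$, (1) gives

$$d^\pi[TQ-Q]=(1-\gamma)\big(J(\pi)-\rho[v]\big)+d^\pi[v-Q].\tag{9}$$

The last term is nonnegative, and it is zero for $\hat\pi$. Subtract the two identities. $\square$

## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemma 1 gives the decomposition with $R=\gamma Pv_K$. It also gives $y_k\in[0,b_k]$, so Lemma 2 gives (5). $\square$

*Proof of Theorem 2.* Write $w^\pi-w^{\hat\pi}=\sum_w\theta_ww+e$, where $\|\theta\|_1\le B$ and $\|e\|_\mu$ is the distance in (6). By (5),

$$\langle w^\pi-w^{\hat\pi},E\rangle\le B\xi+\|e\|_\mu(\varepsilon+\xi).$$

Also $d^\pi[R]-d^{\hat\pi}[R]\le\gamma b_{K-1}$. Apply Lemma 3. $\square$

*Proof of Corollary 2.1.* We have $g_0\in[0,1]$. For $k\ge1$, the bounds $0\le V_k-V_{k-1}\le\gamma^{k-1}$ give $g_k\in[0,\gamma^k]$. Telescoping gives

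$$\mathcal TV_K-V_K=\sum_{k<K}(g_k-f_k)+g_K,$$

and Lemma 2 applies with states in place of pairs.

By (1), $\nu^\pi[\mathcal TV-V]\ge(1-\gamma)(J(\pi)-\rho[V])$, with equality for the greedy policy of $V$. This replaces Lemma 3 in the proof of Theorem 2. $\square$

## Appendix C: Proof of Theorem 3

### C.1 Proof Sketch

The second pass has targets of size $\widetilde O(n^{-1/2})$, so its own sampling error is of second order. The first-order error comes from $\hat\theta$. It is governed by the second moment of $\zeta$ under an occupancy measure, which is $O(V_{\max})$ rather than $O(V_{\max}^2)$.

### C.2 Proof

Let $\Lambda:=T\widehat Q-\widehat Q$, $v:=m\widehat Q$ and $\theta^\circ:=\mathbb E[\phi\zeta]=(\langle\phi_j,\Lambda\rangle)_j$. On the event of Theorem 1,

$$\|\Lambda\|_\mu\le\varepsilon+2\xi,\qquad\|\theta^\circ\|_2\le2\sqrt d\,\xi.$$

Also $\widehat Q\in[0,V_{\max}]$ and $|\zeta|\le V_{\max}$.

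*Estimating $\theta^\circ$.* Condition on the first pass. Let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $\Sigma:=\mathbb E[\phi\phi^\top\zeta^2]$, so that $\lambda_j\le V_{\max}^2$. By Bernstein's inequality, with probability at least $1-2de^{-L}\ge1-\delta$, all $j$ satisfy

$$|e_j^\top(\hat\theta-\theta^\circ)|\le\sqrt{\frac{2\lambda_jL}n}+\frac{4GV_{\max}L}{3n}\le\xi .$$

Hence $t\le3G\sqrt d\,\xi\le3$. By Cauchy–Schwarz, every $\theta$ satisfies

$$|\theta^\top(\hat\theta-\theta^\circ)|\le\sqrt{\frac{2dL\,\theta^\top\Sigma\theta}n}+\sqrt d\,\|\theta\|_2\,G\xi^2 .\tag{10}$$

*The second pass.* Monotonicity of $m$ gives $y'_k\in[0,2t\gamma^k]$. For $k\ge1$, the conditional mean of $y'_k$ is $TS'_k-TS'_{k-1}$. Moreover $TS'_0-S'_0=\Lambda+t$. Telescoping gives

$$TS'_K-S'_K=\Lambda-\hat\theta^\top\phi+E'+R',\tag{11}$$

where $E'$ is the cumulative error of the second pass and $0\le R'\le2t\gamma^K\le2t\xi$. By Lemma 2, with probability at least $1-\delta$,

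$$\max_j|\langle\phi_j,E'\rangle|\le2t\xi,\qquad\|E'\|_\mu\le2t(\varepsilon+\xi).$$

*The variance.* Let $\pi'$ be either $\pi$ or $\hat\pi$, and write $w=w^{\pi'}$. Then $\|w\|_\mu^2\le C$, so $d^{\pi'}[|\Lambda|]\le1$. By (9), $d^{\pi'}[v-\widehat Q]\le2$.

Put $y=r+\gamma v(s')$. Convexity gives $y^2\le V_{\max}+\gamma v(s')^2$, and (1) gives $\gamma d^{\pi'}[P(v^2)]\le d^{\pi'}[v^2]$. Since $\zeta^2=y^2-\widehat Q^2-2\widehat Q\zeta$,

$$\mathbb E[w\zeta^2]\le V_{\max}+d^{\pi'}[v^2-\widehat Q^2]+2V_{\max}\,d^{\pi'}[|\Lambda|]\le7V_{\max}.$$

*Combining the bounds.* Write $w=\theta^\top\phi+e$ with $e$ orthogonal to the features. Then $\|\theta\|_2\le\sqrt C$ and $\|e\|_\mu\le D$. The triangle inequality gives

$$\sqrt{\theta^\top\Sigma\theta}=\sqrt{\mathbb E[(w-e)^2\zeta^2]}\le\sqrt{7CV_{\max}}+DV_{\max}.$$

By (11),

$$|\langle w,TS'_K-S'_K\rangle|\le|\theta^\top(\theta^\circ-\hat\theta)|+D(\varepsilon+2\xi)+2t\big(\sqrt{Cd}\,\xi+D(\varepsilon+\xi)+\xi\big).$$

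Insert (10). Use $t\le3$ in the term containing $D$, and $t\le3G\sqrt d\,\xi$ in the others. Since $C\ge1$, the right side is

$$O\Big(D(\varepsilon+\sqrt d\,\xi)+\sqrt{CdV_{\max}L/n}+\sqrt C\,dG\xi^2\Big).$$

Lemma 3 completes the proof. $\square$

## Appendix D: Proof of Theorem 4

### D.1 Proof Sketch

We split the loss into a tested error, the regret of exponential weights, and a drift term for the changing policy. The added tests control the error under the policy of the same iteration.

### D.2 Proof

Let $b=V_{\max}/K$. By (1), every policy $\pi'$ satisfies

$$d^{\pi'}[g_k-v_k]=(1-\gamma)\big(J(\pi')/K-\rho[v_k]\big).$$

Therefore

$$\frac{1-\gamma}K\sum_k\big(J(\pi)-J(\pi_k)\big)=\sum_k\langle w^\pi-w^{\pi_k},g_k-f_k\rangle+\sum_kd^\pi[f_k-v_k]+\sum_kd^{\pi_k}[v_k-f_k].\tag{12}$$

*First sum.* The tests of iteration $k$ are fixed before its batch is drawn. They have norm at most $1$ and are bounded by $\sqrt\kappa\,G$. Apply Lemma 2, conditionally on the past, to the single target $Ky_k$. With probability at least $1-\delta$, for all $k$ and all tests $w$ of iteration $k$,

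$$|\langle w,g_k-f_k\rangle|\le\xi/K,\qquad\|g_k-f_k\|_\mu\le\|g_k-h_k\|_\mu+\xi/K .$$

Cauchy–Schwarz and (4) then give $\sum_k\|g_k-f_k\|_\mu\le\varepsilon+\xi$.

We have $w^{\pi_k}(s,a)=u^{\pi_k}(s)\pi_k(a|s)/\mu(a|s)$. Multiplying a state function by $\pi_k(a|s)/\mu(a|s)$ increases its norm by a factor of at most $\sqrt\kappa$. Hence $w^\pi-w^{\pi_k}$ is within $D$ of a combination of the tests of iteration $k$, with coefficients of $\ell_1$ norm at most $(1+\sqrt\kappa)B$. The first sum is at most $(\varepsilon+\xi)D+(1+\sqrt\kappa)B\xi$.

*Second sum.* By Lemma 1 and $m\le m_\beta+\beta^{-1}\log|\mathcal A|$,

$$\sum_k(f_k-v_k)=S_K-m_\beta S_{K-1}\le b+\beta^{-1}\log|\mathcal A|.$$

*Third sum.* Lemma 1 gives $\pi_{k+1}=\pi_ke^{\beta(f_k-v_{k+1})}$. At each state, Hoeffding's lemma gives

$$\mathrm{KL}(\pi_k\|\pi_{k+1})=\beta\Big(v_{k+1}-\sum_a\pi_kf_k\Big)\le\frac{\beta^2b^2}8 .\tag{13}$$

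By Pinsker's inequality, consecutive policies differ by at most $\beta b/4$ in total variation. Subtracting their flow equations gives

$$\mathrm{TV}(\nu^{\pi_k},\nu^{\pi_{k+1}})\le\gamma\,\mathrm{TV}(\nu^{\pi_k},\nu^{\pi_{k+1}})+\gamma\beta b/4 .$$

This distance is therefore at most $\gamma V_{\max}\beta b/4$.

Use (13) and sum by parts, recalling that $v_0=0$ and $0\le v_k\le b$. The third sum is at most

$$\frac{K\beta b^2}8+\sum_{k=1}^{K-1}\big(\nu^{\pi_k}[v_k]-\nu^{\pi_{k-1}}[v_k]\big)\le K\beta b^2\Big(\frac18+\frac{\gamma V_{\max}}4\Big)\le\frac{\beta V_{\max}^3}{4K}.$$

With the chosen $\beta$, the last two sums in (12) total at most

$$\frac{V_{\max}}K+\sqrt{\frac{V_{\max}^3\log|\mathcal A|}K}\le3\sqrt{\frac{V_{\max}^3\log|\mathcal A|}K}.$$

Divide (12) by $1-\gamma$. $\square$

## Appendix E: Proof of Theorem 5

### E.1 Proof Sketch

Each of two actions favors a hidden set of states, and one set is slightly better than the other. The tests miss which set an action favors, and the oracle misses which set is better. Data connect the two facts only if some state is seen twice.

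### E.2 Proof

*Construction.* Put

$$q:=\lceil\max\{2,D^2\}\rceil,\quad\tau:=\frac D{\sqrt q},\quad\Delta:=\frac{\varepsilon\sqrt q}4,\quad\lambda:=\frac{\varepsilon^2(1-\gamma)^2}4,\quad N:=3n^2q .$$

Then $\tau\le1$ and $\tau\Delta=\varepsilon D/4$. Since $q\le2\max\{1,D^2\}$, we also have $\Delta\le1/2$.

The states are an initial state $s_0$, a set $X$ of size $N$, and two absorbing states called good and bad. Only the good state has a reward, equal to $1$. State $s_0$ has actions $a=\pm1$, and every other state has one action.

A member of the family is specified by a sign $\chi$ and a labeling $\sigma:X\to\{-1,0,1\}$ that takes each nonzero value exactly $N/q$ times. Its transitions are as follows.

- From $s_0$, action $a$ leads with probability $\tau$ to a uniform state with label $a\chi$. Otherwise it leads to a uniform state of $X$.
- A state $x\in X$ stays in place with probability $\gamma$. It moves to the good state with probability $(1-\gamma)(\frac12+\Delta\sigma(x))$, and otherwise to the bad state.

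Let $\mu$ spread mass $1/2$ uniformly on $X$, give $\lambda/2$ to each pair at $s_0$, and split the rest evenly between the absorbing states. The tests are the normalized indicators of $X$ and of the four remaining pairs. Their bound $G$ does not depend on $N$.

*The oracle.* It returns the exact backup of the MDP with $\tau=\Delta=0$, so it reveals nothing about $(\chi,\sigma)$. For $v\in[0,b]$, its error is at most $\gamma b$ at $s_0$ and at most $\gamma b(1-\gamma)\Delta|\sigma(x)|$ at $x\in X$. Its squared error is at most

$$(\gamma b)^2\big(\lambda+(1-\gamma)^2\Delta^2/q\big)\le(\varepsilon\gamma b/V_{\max})^2 .$$

It is therefore $\varepsilon$-accurate.

*The ratios.* On $X$,

$$w^\pi(x)=\frac{2\gamma}{1+\gamma}\Big(1-\tau+\tau q\sum_a\pi(a|s_0)\mathbf 1\{\sigma(x)=a\chi\}\Big).$$

This is within $\tau q/\sqrt{2q}\le D$ of a constant on $X$. Outside $X$, the tests represent $w^\pi$ exactly. The tests are orthonormal and each projection coefficient is at most $G$, so $B=5G$ suffices.

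*The gap.* The value of $x\in X$ is $\gamma V_{\max}(\frac12+\Delta\sigma(x))/(1+\gamma)$. Thus $a=\chi$ is optimal, and the other action loses

$$\frac{2\gamma^2}{1+\gamma}\,\tau\Delta V_{\max}\ge\frac{\varepsilon DV_{\max}}{12}.$$

*Indistinguishability.* Draw $\chi$ and $\sigma$ uniformly. Each transition involves at most one state of $X$. Generate it by first drawing the kind of transition and the label of that state, and then drawing a uniform state with that label.

Now modify the experiment so that these states are drawn without replacement within each label. This changes the law of the data by at most $n^2q/(2N)=1/6$ in total variation.

In the modified experiment, symmetry of $\sigma$ makes the observed states a uniform tuple of distinct elements of $X$, independent of their labels and of the kinds of transition. The sign $\chi$ affects only the labels of the successors of $s_0$, and these are unobserved. The modified data therefore have the same law for both signs.

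The two original laws are thus within $1/3$ in total variation. Every algorithm puts expected probability at least $1/3$ on the wrong action. Its average loss over the family, and hence its loss in some member, is at least $\varepsilon DV_{\max}/36$. $\square$
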